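\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\h}{\widehat}
\newcommand{\G}{\Gamma}
\newcommand{\D}{\Delta}
\newcommand{\Th}{\Theta}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\bf Time-Consistent Solutions of\\ Mean-Field Linear-Quadratic Problems\\ --- Worst-Case Cost and Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yong constructed closed-loop equilibria of mean-field linear-quadratic problems as limits of multi-person differential games. The worst-case dependence of this construction on the horizon $T$ is determined, under Yong's hypotheses, for uniformly bounded data whose weights are uniformly Lipschitz in the initial time. The equilibrium value is at most doubly exponential in $T$. This order is attained by an explicit problem with constant coefficients in which the zero control costs less than one. The number of players needed to approximate the equilibrium strategy is at most triply exponential in $T$. This order is attained too, however the partition is chosen, by twelve-dimensional problems with smooth time-varying coefficients that depend on $T$. For constant coefficients, a doubly exponential lower bound on the number of players is proved. If the weights on the mean of the state dominate those on its fluctuation up to a constant, both worst cases drop by exactly one exponential.
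\end{abstract}

\section{Introduction.}

Let $W(\cdot)$ be a scalar Brownian motion. We write $\E_t$ and $\var_t$ for conditional expectation and variance given its history up to time $t$. This paper concerns the controlled mean-field stochastic differential equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(s)&=\big\{AX+\bar A\E_t[X]+Bu+\bar B\E_t[u]\big\}ds\\
&\quad+\big\{CX+\bar C\E_t[X]+Du+\bar D\E_t[u]\big\}dW(s),\qquad s\in[t,T],\\
X(t)&=x,
\end{aligned}\right.
\end{equation}
with state in $\R^n$ and control in $\R^m$, and the cost functional
\begin{equation}\label{cost}
\begin{aligned}
J(t,x;u(\cdot))=\E_t\Big\{&\int_t^T\Big[\lan Q(s,t)X,X\ran+\lan\bar Q(s,t)\E_t[X],\E_t[X]\ran\\
&\qquad+\lan R(s,t)u,u\ran+\lan\bar R(s,t)\E_t[u],\E_t[u]\ran\Big]ds\\
&+\lan G(t)X(T),X(T)\ran+\lan\bar G(t)\E_t[X(T)],\E_t[X(T)]\ran\Big\}.
\end{aligned}
\end{equation}
The coefficients in \eqref{state} are deterministic functions of $s$, and the weights are deterministic and symmetric.

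Minimizing \eqref{cost} is a time-inconsistent problem. Yong \cite{Y} treats it by taking a partition $\D$ of $[0,T]$ into $N$ intervals and assigning each interval to one player, who anticipates the behavior of the later players. The game produces two feedback gains: $\Th^\D$ acts on the fluctuation of the state, and $\h\Th^\D$ acts on its conditional mean. Their uniform limit $(\Th,\h\Th)$, as the mesh $\|\D\|$ tends to zero, is the {\it closed-loop equilibrium strategy}. The equilibrium control is $u=-\h\Th X$, and its cost is the {\it equilibrium value} $\h V(t,x)$.

Two quantitative questions arise. How large can $\h V$ be? How many players are needed before $(\Th^\D,\h\Th^\D)$ is close to its limit?

For bounded data, comparison with the zero control bounds the pre-commitment value by $e^{KT}|x|^2$ when $T\ge1$; see \cite[Proposition 3.2]{Y}. A bound of the same kind holds for the equilibrium value when all the barred terms vanish and the weights are monotone in $t$; see \cite[Proposition 3.1]{MW}. One conditional variance changes this.

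\begin{example}\label{ex1}
Let $n=4$, $m=1$, and
\begin{equation}\label{exstate}
\left\{\begin{aligned}
dX_1&=-\tfrac12X_1ds+X_1dW,&\qquad dX_2&=u\,ds,\\
dX_3&=(2X_3-3u)ds,&dX_4&=X_2\,dW,
\end{aligned}\right.
\end{equation}
\begin{equation}\label{excost}
J=\E_t\Big[\int_t^Tu^2ds+X_2(T)^2\Big]+\var_t\Big[X_1(T)+\tfrac12X_2(T)+\tfrac12X_3(T)+X_4(T)\Big].
\end{equation}
Starting from $e_1=(1,0,0,0)^\top$ at time $0$, the zero control costs $1-e^{-T}$. We will see that the equilibrium control is
$$u(s)=-e^{-3(T-s)/2}\sinh\big(e^{T-s}-1\big)X_1(s)-X_2(s),$$
and that $\log\h V(0,e_1)=2e^T+O(T)$.

One may think of $X_1(T)$ as a claim hedged by a position $X_2$, whose gains are $X_4$. Trades also pass through an interest-bearing account $X_3$. The present trade is known, so its effect on this account adds nothing to the present variance. For earlier players that trade is random. They see a larger exposure and hedge more, and the effect compounds.
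\end{example}

In the next example the equilibrium control is very simple, but the games approach it very slowly.

\begin{example}\label{ex2}
Delete $X_1(T)$ from \eqref{excost}, and replace the last equation in \eqref{exstate} by
$$dX_4=\big(X_1-\E_t[X_1]\big)ds+X_2\,dW.$$
For every $T$, the equilibrium control is $u=-X_2$ and $\h V(t,x)=x_2^2$. Nevertheless, for large $T$, every game whose strategy is within a certain fixed distance of the equilibrium strategy has at least $\exp(e^T/6)$ players.
\end{example}

Our aim is to find the worst that can happen. Write $\exp_1=\exp$ and $\exp_{j+1}=\exp\circ\exp_j$. Consider the problems that satisfy Yong's positivity and monotonicity hypotheses, with a fixed, sufficiently large bound on the data, on the inverses of the control weights, and on the Lipschitz constants in $t$. For this class we obtain the following worst-case orders.
\begin{center}
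\begin{tabular}{l|c|c}
&equilibrium value&number of players\\ \hline
all such problems&$\exp_2(cT)$&$\exp_3(cT)$\\
those with $Q\le L(Q+\bar Q)$ and $G\le L(G+\bar G)$&$\exp_1(cT)$&$\exp_2(cT)$
\end{tabular}
\end{center}
Each entry is both an upper and a lower bound for large $T$, with different constants $c>0$. The lower bounds on the number of players hold for all partitions, including those chosen with knowledge of the solution. They use smooth time-varying coefficients that depend on $T$. For constant coefficients we do not determine the worst-case number of players: it lies between the doubly exponential bound of Example \ref{ex2} and the triply exponential upper bound.

Multi-person games were used for deterministic time-inconsistent linear-quadratic problems in \cite{Y11}, and for stochastic evolution equations in \cite{DL}. Ma and Wang \cite{MW} gave a direct treatment of the equilibrium Riccati equation without mean-field terms. Our use of monotonicity in the upper bound follows \cite{Y,MW}. Wang \cite{W} characterized closed-loop equilibria variationally. His Riccati system agrees with Yong's when the state equation contains no conditional expectation, as in Example \ref{ex1} and in our triply exponential example. For general diffusions, Nguwi and Privault \cite{NP} construct equilibria from games with finitely many players, and Desmettre \cite{De} proves quantitative convergence of discrete-time equilibria to a given continuous-time equilibrium. On infinite horizons, Chen, Li and Wang \cite{CLW} study existence and non-existence of stationary equilibria under non-exponential discounting. We know of no earlier super-exponential lower bound for the equilibrium value of \eqref{state}--\eqref{cost}, and of no earlier lower bound on the number of players.

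Section 2 recalls the equations of the equilibrium and of the games. Section 3 states the results and proves the upper bounds. The two examples above are analyzed in Section 4. In Section 5, the large value of Example \ref{ex1} is used to drive an unstable system at doubly exponential speed, which produces the third exponential.

\section{Preliminaries.}

Matrices carry the operator norm, and $e_1,e_2,\dots$ are the coordinate vectors. A hat denotes the sum of a coefficient or weight and its barred companion: $\h A=A+\bar A$, $\h Q=Q+\bar Q$, and so on. Fix $L\ge1$. The first three hypotheses below are those of \cite{Y}.

\medskip
{\bf(H1)} The coefficients in \eqref{state} are continuous.

\smallskip
{\bf(H2)} The weights are continuous, $Q,\h Q,G,\h G\ge0$, and $R,\h R\ge L^{-1}I$.

\smallskip
{\bf(H3)} The weights $Q,\h Q,R,\h R,G,\h G$ are nondecreasing in $t$, for $0\le t\le s\le T$.

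\smallskip
{\bf(H4)} All coefficients and weights in \eqref{state}--\eqref{cost} have norm at most $L$, and the weights are $L$-Lipschitz in $t$.

\medskip
\noindent The second row of the table corresponds to the additional condition

\medskip
{\bf(H5)} $Q\le L\h Q$ and $G\le L\h G$.

\subsection{The equilibrium and the games.}

For a gain $\Phi\in\R^{m\times n}$, put
$$\cA_\Phi[Y;Z]=Y(A-B\Phi)+(A-B\Phi)^\top Y+(C-D\Phi)^\top Z(C-D\Phi),$$
and define $\h\cA_\Phi$ in the same way from $\h A,\h B,\h C,\h D$. The equilibrium Riccati system of \cite[Theorem 4.5]{Y}, for symmetric matrices $\G(s,t),\h\G(s,t)$ with $0\le t\le s\le T$, is\footnote{Numbers of statements in \cite{Y} refer to the arXiv version of 2013. In its Theorem 4.5, the last term of the first equation is printed without hats. The hats appear in the equations of the game and in the special cases following that theorem.}
\begin{equation}\label{ric}
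\left\{\begin{aligned}
&\G_s+\h\cA_{\h\Th}[\G;\G]+Q(s,t)+\h\Th^\top R(s,t)\h\Th=0,&&\G(T,t)=G(t),\\
&\h\G_s+\h\cA_{\h\Th}[\h\G;\G]+\h Q(s,t)+\h\Th^\top\h R(s,t)\h\Th=0,&&\h\G(T,t)=\h G(t).
\end{aligned}\right.
\end{equation}
The gains at time $s$ are
\begin{equation}\label{gains}
\Th=(R+D^\top\G D)^{-1}(B^\top\G+D^\top\G C),\qquad
\h\Th=(\h R+\h D^\top\G\h D)^{-1}(\h B^\top\h\G+\h D^\top\G\h C),
\end{equation}
where $R,\h R,\G,\h\G$ are evaluated at $(s,s)$. The equilibrium value is $\h V(t,x)=\lan\h\G(t,t)x,x\ran$.

Let $\D:0=t_0<\dots<t_N=T$. The $N$-person game of \cite[Section 5]{Y} is described by matrices $\G_l,\h\G_l,S_l$ on $[t_l,T]$, for $0\le l<N$. With the weights evaluated at $(s,t_l)$, they satisfy
\begin{equation}\label{game}
\left\{\begin{aligned}
&\partial_s\G_l+\h\cA_{\h\Th^\D}[\G_l;S_l]+Q+(\h\Th^\D)^\top R\h\Th^\D=0,&&\G_l(T)=G(t_l),\\
&\partial_s\h\G_l+\h\cA_{\h\Th^\D}[\h\G_l;S_l]+\h Q+(\h\Th^\D)^\top\h R\h\Th^\D=0,&&\h\G_l(T)=\h G(t_l),\\
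&\partial_sS_l+\cA_{\Th^\D}[S_l;S_l]+Q+(\Th^\D)^\top R\Th^\D=0,&&S_l(t_{k+1})=\G_l(t_{k+1}).
\end{aligned}\right.
\end{equation}
The functions $\G_l,\h\G_l$ are continuous, while the last equation is solved separately on each $(t_k,t_{k+1}]$, $k\ge l$. On that interval, $(\Th^\D,\h\Th^\D)$ is given by \eqref{gains}, with the weights evaluated at $(s,t_k)$ and with $(S_k,\h\G_k)$ in place of $(\G,\h\G)$. Values at the left end of a domain are defined by continuity.

In the notation of \cite{Y}, $(S_k,\h\G_k)$ is $(P_k,\h P_k)$ on the interval of player $k$, and $S_k$ is $\widetilde\G_k$ on later intervals. As shown there, under (H1)--(H2) the system \eqref{game} is solved uniquely, one interval at a time, by standard Riccati and Lyapunov equations. All its matrices are positive semidefinite. We measure the error in the norm used to define the equilibrium in \cite[Definition 4.4]{Y}:
$$\cE(\D)=\sup_{s\in[0,T]}|\Th^\D(s)-\Th(s)|+\sup_{s\in[0,T]}|\h\Th^\D(s)-\h\Th(s)|.$$

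In all our examples the weights do not depend on $t$, and $\bar B,\bar C,D,\bar D,Q,\bar Q$ vanish. The matrices in \eqref{game} then do not depend on $l$ on their common domains. Put
$$P=\h\G_0,\qquad H=\G_0-\h\G_0,\qquad S=S_0,$$
and let a prime denote differentiation in the time to go, $\tau=T-s$. The game becomes
\begin{equation}\label{back}
\left\{\begin{aligned}
P'&=P\h A+\h A^\top P+C^\top SC-PB\h R^{-1}B^\top P,&&P(0)=\h G,\\
H'&=H(\h A-B\h\Th^\D)+(\h A-B\h\Th^\D)^\top H-(\h\Th^\D)^\top\bar R\h\Th^\D,&&H(0)=-\bar G,\\
S'&=SA+A^\top S+C^\top SC-SBR^{-1}B^\top S,
\end{aligned}\right.
\end{equation}
with $\h\Th^\D=\h R^{-1}B^\top P$ and $\Th^\D=R^{-1}B^\top S$. At the $N$ times $\tau=T-t_k$, $1\le k\le N$, which we call {\it resets}, $S$ restarts from $P+H$. The equilibrium system \eqref{ric} consists of the first two equations of \eqref{back} and the same gain formulas, with $S=P+H$ at all times.

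\subsection{Two elementary facts.}

Suppose an interval of length one is cut into at most $N$ pieces, of lengths $a_i$. If $\sigma$ is the distance to the left end of the current piece, then
\begin{equation}\label{saw}
\int\sigma=\frac12\sum_ia_i^2\ge\frac1{2N}.
\end{equation}
This is the only way in which the number of players enters our lower bounds. The following version of the standard invariant cone argument will prevent the errors of different players from canceling.

\begin{lemma}\label{cone}
Let a real matrix $\cL$ have an algebraically simple eigenvalue $\lambda>0$ that exceeds the real parts of its other eigenvalues. Let $\ell$ be a corresponding left eigenvector, and let $\ell(\xi)>0$. There are $\eta_0,c>0$ with the following property. If $\omega\ge0$ is bounded and measurable, $y$ is absolutely continuous on $[\theta_0,\theta_1]$, $y(\theta_0)=0$, and
$$|\dot y-\cL y-\omega\xi|\le\eta_0(|y|+\omega)\quad\hbox{a.e.},$$
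then
$$|y(\theta_1)|\ge c\int_{\theta_0}^{\theta_1}e^{\lambda(\theta_1-\theta)/2}\omega(\theta)\,d\theta.$$
\end{lemma}

\begin{proof}
Let $\pi$ be the spectral projection onto $\ker\ell$. Choose an inner product on $\ker\ell$, with norm $\|\cdot\|$, such that $\lan\cL z,z\ran\le\lambda_1\|z\|^2$ for some $\lambda_1<\lambda$. Scale it so that $\|\pi\xi\|\le\ell(\xi)/2$. Put $f=\ell(y)-\|\pi y\|$. Since $|y|\le K(|f|+\|\pi y\|)$, we have almost everywhere
$$\dot f\ge\lambda f+(\lambda-\lambda_1)\|\pi y\|+\tfrac12\ell(\xi)\omega-K\eta_0\big(|f|+\|\pi y\|+\omega\big)
\ge\lambda f-\tfrac\lambda2|f|+\tfrac14\ell(\xi)\omega,$$
provided $\eta_0$ is small. As $f(\theta_0)=0$, it follows that $f\ge0$. Hence $\dot f\ge\frac\lambda2f+\frac14\ell(\xi)\omega$. Integrate, and use $f\le\ell(y)$.
\end{proof}

\section{Main Results and Upper Bounds.}

Consider all problems on $[0,T]$, in any dimensions, that satisfy (H1)--(H4). Let $\mathcal V(T)$ be the supremum of $\h V(0,x)$ over these problems and over $|x|\le1$. For each problem, take the least $N$ for which some partition into $N$ intervals has $\cE(\D)\le1$. Let $\mathcal N(T)$ be the supremum of these numbers. Define $\mathcal V_0(T)$ and $\mathcal N_0(T)$ in the same way under (H1)--(H5).

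\begin{theorem}\label{main}
Let $L\ge300$. There is $K=K(L)$ such that, for all large $T$,
\begin{align*}
\exp_2(T)&\le\mathcal V(T)\le\exp_2(KT),&\exp_3(T-6)&\le\mathcal N(T)\le\exp_3(KT),\\
\exp_1(T)&\le\mathcal V_0(T)\le\exp_1(KT),&\exp_2(T/2)&\le\mathcal N_0(T)\le\exp_2(KT).
\end{align*}
\end{theorem}

The lower bound for $\mathcal V_0$ comes from the uncontrolled equation $dX=X\,ds$ with terminal cost $X(T)^2$. The other bounds follow from the next three theorems. For the upper bounds on $\mathcal N$ and $\mathcal N_0$, use uniform partitions.

\begin{theorem}\label{upper}
Let {\rm(H1)--(H4)} hold and let $T\ge1$. Then \eqref{ric}--\eqref{gains} has a unique continuous solution. With $K$ depending only on $L$,
\begin{equation}\label{up1}
|\G|+|\h\G|+|\Th|+|\h\Th|\le\exp_2(KT),
\end{equation}
and
\begin{equation}\label{up2}
\cE(\D)\le\exp_3(KT)\|\D\|\qquad\hbox{whenever the right side is at most }1.
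\end{equation}
If {\rm(H5)} also holds, $\exp_2$ and $\exp_3$ may be replaced by $\exp_1$ and $\exp_2$, respectively.
\end{theorem}

\begin{theorem}\label{constant}
{\rm(i)} In Example \ref{ex1}, with $\tau=T-s$,
$$\h\Th(s)=\big(e^{-3\tau/2}\sinh(e^\tau-1),\,1,\,0,\,0\big),$$
and $\log\h V(0,e_1)=2e^T+O(T)$ as $T\to\infty$.

{\rm(ii)} In Example \ref{ex2}, $\h\Th=(0,1,0,0)$ and $\h V(t,x)=x_2^2$. There is an absolute constant $\eta>0$ such that, for all large $T$, every partition with $\cE(\D)\le\eta$ has $N\ge\exp(e^T/6)$.
\end{theorem}

\begin{theorem}\label{triple}
For every large $T$, the following problems exist, with $L=300$.

{\rm(i)} A problem with $n=12$, $m=7$, satisfying {\rm(H1)--(H4)}, for which every partition with $\cE(\D)\le1$ has $N\ge\exp_3(T-6)$.

{\rm(ii)} A problem with $n=6$, $m=5$, $\bar G=0$, satisfying {\rm(H1)--(H5)}, for which every partition with $\cE(\D)\le1$ has $N\ge\exp_2(T/2)$.

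In both, the state equation contains no conditional expectation, $D,Q,\bar Q$ vanish, and the weights do not depend on $t$. The data are smooth in $s$, with derivatives of each order bounded independently of $T$.
\end{theorem}

Existence, uniqueness and qualitative convergence are statements of \cite{Y}; what Theorem \ref{upper} adds is the estimates. We give a complete proof because the Lyapunov majorant in \cite[Proposition 6.1]{Y} cannot serve here. If its input $\Pi_*$ is read as the solution of the uncontrolled Lyapunov equation, that majorant is $e^{O(T)}$, which Example \ref{ex1} rules out.

\begin{proof}[Proof of Theorem \ref{upper}]
The constant $K$ depends only on $L$ and may increase from line to line.

{\it Step 1. Comparison of $\G$ with $\h\G$.} Suppose a continuous solution is given for $s\in[s_0,T]$ and $0\le t\le s$. Regarding \eqref{ric} as Lyapunov equations with $\h\Th$ fixed, we get $\G\ge0$ and then $\h\G\ge0$. The same argument applied to differences, together with (H3), shows that $\G$ and then $\h\G$ are nondecreasing in $t$.

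Fix $(s,t)$ and $x$. Let $z$ solve $\dot z=\h Az+\h Bv$ on $[s,T]$, with $z(s)=x$ and $v=-\h\Th z$. Differentiating along $z$, we obtain
\begin{align}
\lan\h\G(s,t)x,x\ran&\ge\int_s^T\big(\lan\h Qz,z\ran+\lan\h Rv,v\ran\big)dr+\lan\h Gz(T),z(T)\ran,\label{rep1}\\
\lan(\h\G-\G)(s,t)x,x\ran&=\int_s^T\big(\lan\bar Qz,z\ran+\lan\bar Rv,v\ran\big)dr+\lan\bar Gz(T),z(T)\ran.\label{rep2}
\end{align}
By \eqref{rep1}, $\int_s^T|v|^2dr\le L\lan\h\G x,x\ran$. The equation for $z$ gives $\sup|z|^2\le e^{KT}(|x|^2+\int_s^T|v|^2dr)$. Hence \eqref{rep2} yields
\begin{equation}\label{kappa}
\G(s,t)\le\kappa\big(I+\h\G(s,t)\big),\qquad\kappa=e^{KT}.
\end{equation}
Under (H5), we have $-\bar Q\le K\h Q$, $-\bar G\le K\h G$ and $-\bar R\le K\h R$. In that case \eqref{rep1}--\eqref{rep2} give \eqref{kappa} with $\kappa=K$.

{\it Step 2. The bound \eqref{up1}.} Put $Z(s)=\h\G(s,s)$. At the point $(s,s)$, completing the square gives
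$$-\h\G_s=Z\h A+\h A^\top Z+\h C^\top\G\h C+\h Q-\h\Th^\top(\h R+\h D^\top\G\h D)\h\Th\le K\kappa(1+|Z|)I.$$
The function $\h\G_s$ is continuous, and $\h\G(s,s-\varepsilon)\le Z(s)$. Therefore
$$0\le Z(s-\varepsilon)=\h\G(s,s-\varepsilon)-\int_{s-\varepsilon}^s\h\G_s(r,s-\varepsilon)dr
\le Z(s)+\big[\varepsilon K\kappa(1+|Z(s)|)+o(\varepsilon)\big]I.$$
Gronwall's inequality for Dini derivatives gives $1+|Z|\le Ke^{K\kappa T}$. Monotonicity in $t$, \eqref{kappa} and \eqref{gains} now give \eqref{up1} on $[s_0,T]$, as well as its version under (H5).

{\it Step 3. Existence and uniqueness.} Let $M\ge2$ be the bound just obtained. Given a continuous gain $\Phi$ on $[s_0-\varepsilon,s_0]$, solve the linear equations \eqref{ric} backward from $s_0$ with $\Phi$ in place of $\h\Th$. Insert the result in the second formula of \eqref{gains} to get a new gain. The solutions are positive semidefinite, so the inverse in that formula has norm at most $L$.

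Let $r$ bound that formula over positive semidefinite matrices of norm at most $M+1$. For $\|\Phi\|_\infty\le r$, the solutions move by $O(\varepsilon)$, and their Lipschitz constant with respect to $\Phi$ is $O(\varepsilon)$. The constants here depend only on $L$ and $M$. Thus our map is a contraction of this ball for some $\varepsilon=\varepsilon(L,M)>0$. Starting at $s_0=T$ and applying Step 2 after each extension, we reach $s=0$ in finitely many steps. Every continuous solution obeys Step 2, so uniqueness follows as well.

{\it Step 4. The bound \eqref{up2}.} Write $M_1=(KM)^K$ and $M_2=e^{M_1T}$, where $K$ may again increase. By (H4) and Gronwall's inequality, $\G$ and $\h\G$ are $M_2$-Lipschitz in $t$.

Let $(s_0,T]$ be the largest interval on which all matrices in \eqref{game} have norm at most $M+1$. On that range, the gain formulas and the terms of the differential equations have bounds and Lipschitz constants at most $M_1$. Since $S_l=\G_l$ at the right end of each interval, $|S_l-\G_l|\le M_1\|\D\|$. Put
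$$d(s)=\max_{t_l<s}\big(|\G_l(s)-\G(s,t_l)|+|\h\G_l(s)-\h\G(s,t_l)|\big).$$
The error in the gains at $s$ is at most $M_1d(s)+M_2\|\D\|$. Subtracting \eqref{ric} from \eqref{game}, we find
$$d(s)\le M_1\int_s^Td(r)dr+M_2\|\D\|.$$
Hence $d(s)+\max_l|S_l(s)-\G_l(s)|$ and the error in the gains are at most $M_2\|\D\|$ on $(s_0,T]$. If $M_2\|\D\|\le1/2$, all matrices have norm at most $M+1/2$ there. Their only jumps take $S_l$ to $\G_l$, so maximality forces $s_0=0$. Finally, $2M_2\le\exp_3(KT)$ in general, and $2M_2\le\exp_2(KT)$ under (H5).
\end{proof}

\section{Problems with Constant Coefficients.}

This section proves Theorem \ref{constant}. All functions are written in terms of $\tau=T-s$. Put
$$A_1=\diag(-\tfrac12,0,2,0),\qquad b=(0,1,-3,0)^\top,\qquad C_1=e_1e_1^\top+e_4e_2^\top,\qquad g(\tau)=e^{2\tau}.$$
Both examples have $\h A=A_1$, $B=b$, $C=C_1$, $R=\h R=1$, and
$$\h G=e_2e_2^\top,\qquad-\bar G=h^0(h^0)^\top,\qquad h^0=(\alpha,\tfrac12,\tfrac12,1)^\top.$$
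In Example \ref{ex1}, $\alpha=1$ and $A=A_1$. In Example \ref{ex2}, $\alpha=0$ and $A=A_1+e_4e_1^\top$.

The following reductions apply both to the game and to the equilibrium. The vectors $e_3,e_4$ are eigenvectors of $A_1$ and are annihilated by $C_1$ and $\h G$. Thus \eqref{back} gives $Pe_3=Pe_4=0$. With $p=P_{12}$, the gain on the mean is $b^\top P=(p,P_{22},0,0)$. Also $H=hh^\top$, where
$$h'=A_1h+\beta Pb,\qquad\beta=-\lan b,h\ran,\qquad h(0)=h^0.$$
Consequently $h_3=g/2$, $h_4=1$, and
\begin{equation}\label{small}
\left\{\begin{aligned}
P_{22}'&=S_{44}-P_{22}^2,&\qquad\beta'&=3g-P_{22}\beta,\\
p'&=-(\tfrac12+P_{22})p+S_{14},&h_1'&=-\tfrac12h_1+\beta p,\\
P_{11}'&=-P_{11}+S_{11}-p^2.
\end{aligned}\right.
\end{equation}
The initial values are $P_{22}=\beta=1$, $p=P_{11}=0$ and $h_1=\alpha$.

\subsection{The equilibrium.}

At the equilibrium, $S=P+hh^\top$, so $S_{44}=1$ and $S_{14}=h_1$. Substitution shows that the solution of \eqref{small} is
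\begin{equation}\label{explicit}
\begin{gathered}
P_{22}=1,\qquad\beta=g,\qquad P_{11}(\tau)=\int_0^\tau(h_1^2-p^2)dr,\\
p=\alpha e^{-3\tau/2}\sinh(e^\tau-1),\qquad h_1=\alpha e^{-\tau/2}\cosh(e^\tau-1).
\end{gathered}
\end{equation}
For $\alpha=1$, we have $(1-e^{-2\tau})h_1^2\le h_1^2-p^2\le h_1^2$. Integrate the upper estimate over $[0,T]$ and the lower one over $[T-e^{-T},T]$. This gives $\log P_{11}(T)=2e^T+O(T)$ and proves part (i).

For $\alpha=0$, we get $P=e_2e_2^\top$ and $h=(0,g/2,g/2,1)^\top$. Hence
\begin{equation}\label{zero}
\h\Th=(0,1,0,0),\qquad\Th=\big(0,\,1-\tfrac12g^2,\,-\tfrac12g^2,\,-g\big).
\end{equation}

\subsection{The games of Example \ref{ex2}.}

Now let $P,H,S$ belong to a game with $\cE(\D)\le\eta$, where $\eta$ is a small absolute constant. The constants in $O(\cdot)$ are absolute. Let $\sigma(\tau)$ be the time since the latest reset.

\medskip
{\it Step 1. The intervals are short.} Put $U=b^\top(S-P)b=(\Th^\D-\h\Th^\D)b$. By \eqref{zero}, $U=g^2+O(\eta)$. Since $Ab=A_1b=-6e_3$, between resets we have
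$$U'=2(\Th^\D-\h\Th^\D)A_1b-(\Th^\D b)^2+(\h\Th^\D b)^2=4g^2-g^4+O(\eta g^2).$$
Thus $(U-g^2)'\le-g^4/2$, and the integral of $g^4$ over any interval of the partition is $O(\eta)$. As $g\ge1$, each interval has length $O(\eta)$, so $g$ changes by a bounded factor on it. We conclude that
\begin{equation}\label{short}
\sigma g^4=O(\eta).
\end{equation}

{\it Step 2. The error between resets has a sign.} We have $P_{22}=1+O(\eta)$. The ratio $r=\beta/g$ solves $r'=3-(2+P_{22})r$ with $r(0)=1$. Hence $\beta=g(1+O(\eta))$. By \eqref{zero},
$$\Th_4^\D=O(g),\qquad\Th_3^\D=O(g^2),\qquad\Th^\D b=O(g^2).$$
At a reset, $S_{44}=1$ and $S_{34}=g/2$. Between resets,
$$S_{44}'=-(\Th_4^\D)^2,\qquad S_{34}'=2S_{34}-\Th_3^\D\Th_4^\D.$$
So \eqref{short} gives $S_{44}=1+O(\eta)$ and $S_{34}=O(g)$. The last equation of \eqref{back} also gives
\begin{align*}
S_{14}'&=-\tfrac12S_{14}+S_{44}-\Th_4^\D\Th_1^\D,\\
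S_{13}'&=\tfrac32S_{13}+S_{34}-\Th_3^\D\Th_1^\D,\\
(\Th_1^\D)'&=-\tfrac12\Th_1^\D-6S_{13}+S_{14}+\Th_4^\D-(\Th^\D b)\Th_1^\D.
\end{align*}
Therefore $z=(S_{14},\,S_{13}/g,\,\Th_1^\D/g)$ satisfies
$$|z'|=O(1+g^2|z|),\qquad S_{14}'=1+O(\eta)+O(g^2|z|).$$

Put $y=(p,h_1)$, and let $\tau_*$ be the latest reset at or before $\tau$. At $\tau_*$ we have $z=(h_1,\,h_1/2,\,(p-\beta h_1)/g)$, which is $O(|y(\tau_*)|)$. Gronwall's inequality and \eqref{short} give $|z|=O(|y(\tau_*)|+\sigma(\tau))$ on $[\tau_*,\tau]$. It follows that
$$S_{14}(\tau)=h_1(\tau_*)+\sigma(\tau)+O(\eta)\big(|y(\tau_*)|+\sigma(\tau)\big).$$
By \eqref{small}, $|y'|=O(g|y|+|S_{14}|)$. A second use of \eqref{short} gives $|y(\tau)-y(\tau_*)|=O(\eta)(|y(\tau_*)|+\sigma(\tau))$. We may thus replace $y(\tau_*)$ by $y(\tau)$ in the last display. This leads to
\begin{equation}\label{coop}
p'=(-\tfrac32+\varepsilon_1)p+(1+\varepsilon_2)h_1+(1+\varepsilon_3)\sigma,\qquad
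h_1'=-\tfrac12h_1+(1+\varepsilon_4)gp,
\end{equation}
with measurable functions $\varepsilon_i=O(\eta)$. Fix $\eta<1$ so small that the preceding estimates hold and $|\varepsilon_i|\le1/2$.

\medskip
{\it Step 3. Amplification.} The linear system \eqref{coop} has nonnegative off-diagonal coefficients, nonnegative forcing and zero initial data. Hence $p,h_1\ge0$. The functions $\tilde p=e^{2\tau}p$ and $\tilde h=e^{2\tau}h_1$ satisfy
$$\tilde p'\ge\tfrac12\tilde h+\tfrac12\sigma,\qquad\tilde h'\ge\tfrac12g\tilde p.$$
Let $T\ge2$. By \eqref{saw}, $\tilde p(T-1)\ge\tilde p(1)\ge1/(4N)$. On $[T-1,T]$ we have $g\ge e^{2(T-1)}$. Comparison with the corresponding constant-coefficient system gives
$$p(T)\ge\frac{e^{-2T}}{4N}\cosh\Big(\frac{e^{T-1}}2\Big).$$
On the other hand, $p=\h\Th_1^\D-\h\Th_1\le\eta$. Since $1/(2e)>1/6$, we obtain $N\ge\exp(e^T/6)$ for large $T$. This completes the proof of Theorem \ref{constant}. \qed

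\section{A Triply Exponential Number of Players.}

The proof of Theorem \ref{triple} rests on a four-dimensional Riccati system with an unstable rest point. Its diffusion matrix is nilpotent. For this reason a large state weight can make it run arbitrarily fast while its coefficients stay bounded, and Example \ref{ex1} supplies such a weight. The equilibrium does not excite the instability, because it remains block diagonal. An extra control, which the equilibrium never uses, breaks this block structure in the games.

\subsection{An unstable rest point.}

Split $\R^4=\R^2\times\R^2$. For a symmetric $4\times4$ matrix $M$, denote its diagonal blocks by $M^{(1)},M^{(2)}$ and its upper right block by $M^\circ$. Let
$$F=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
R_1=\begin{pmatrix}257&16\\16&1\end{pmatrix},\qquad
E=\frac{R_1-I}2=\begin{pmatrix}128&8\\8&0\end{pmatrix},\qquad
\Pi=\begin{pmatrix}4&-2\\-2&2\end{pmatrix},$$
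$$C_0=\diag(F,F),\qquad R_0=\diag(R_1,I),\qquad q_1=(0,1,0,0)^\top,\qquad q_2=\sqrt2\,(0,0,3,-2)^\top.$$
A dot denotes differentiation in a new time variable $\theta$. Consider
\begin{equation}\label{fast}
\left\{\begin{aligned}
\dot P&=C_0^\top(P+H)C_0+q_1q_1^\top+q_2q_2^\top-P^2,&&P(0)=0,\\
\dot H&=-HP-PH+P(R_0-I)P,&&H(0)=0.
\end{aligned}\right.
\end{equation}

\begin{lemma}\label{rest}
As $\theta\to\infty$, the solution of \eqref{fast} converges to $P_*=\diag(I,\Pi)$, $H_*=\diag(E,0)$.
\end{lemma}

\begin{proof}
The solution is block diagonal, and $F^\top MF=M_{22}e_1e_1^\top$ for every $2\times2$ matrix $M$. In the first block, $H^{(1)}_{22}=0$ and $P^{(1)}=\diag(a,\tanh\theta)$, where $\dot a=\tanh\theta-a^2$ and $a(0)=0$. Thus $P^{(1)}\to I$. The linear equation for $H^{(1)}$ then gives $H^{(1)}\to E$.

In the second block, $H^{(2)}=0$, and $P^{(2)}$ solves the classical Riccati equation
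$$\dot M=F^\top MF+Q_2-M^2,\qquad M(0)=0,\qquad Q_2=\begin{pmatrix}18&-12\\-12&8\end{pmatrix}.$$
Since $\Pi^2=Q_2+2e_1e_1^\top$, the matrix $\Pi$ is a rest point. By the classical comparison theorem, $M$ increases to a rest point $M_\infty$ with $0\le M_\infty\le\Pi$. Any positive semidefinite rest point equals $(Q_2+re_1e_1^\top)^{1/2}$, where $r\ge0$ is a fixed point of
$$r\longmapsto\big((Q_2+re_1e_1^\top)^{1/2}\big)_{22}.$$
This function is positive at $0$, and it is concave because the matrix square root is concave. It therefore has only one fixed point. Hence $M_\infty=\Pi$.
\end{proof}

The linearization of \eqref{fast} at $(P_*,H_*)$ acts on the off-diagonal blocks by
\begin{equation}\label{L}
\cL(P^\circ,H^\circ)=\Big(-P^\circ(I+\Pi)+(P^\circ_{22}+H^\circ_{22})e_1e_1^\top,\ \ -H^\circ(I+\Pi)+EP^\circ\Big).
\end{equation}

\begin{lemma}\label{perron}
The operator $\cL$ and the vector $\xi=(2e_1e_1^\top,0)$ satisfy the assumptions of Lemma \ref{cone}.
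\end{lemma}

\begin{proof}
Let $a$ be the first row of $P^\circ$, and let $d$ be the second row of $H^\circ$. The second row of $P^\circ$ evolves on its own, and the first row of $H^\circ$ affects no other row. So $\cL$ is block triangular. Two of its diagonal blocks equal $-(I+\Pi)$, and the remaining one is
$$\cL_0(a,d)=\big(-a(I+\Pi)+d_2e_1^\top,\ -d(I+\Pi)+8a\big).$$
The matrix of $\cL_0$ is irreducible and has nonnegative off-diagonal entries. By the Perron--Frobenius theorem, such a matrix has an algebraically simple real eigenvalue $\lambda$ exceeding the real parts of all the others, with a strictly positive left eigenvector $\ell_0$. Take
$$a=e_1^\top(I+\Pi)^{-1}=\tfrac1{11}(3,2),\qquad d=8a(I+\Pi)^{-1}=\tfrac8{121}(13,16).$$
Then $\cL_0(a,d)=(\frac7{121}e_1^\top,0)$. Applying $\ell_0$ shows that $\lambda>0$. By the triangular structure, $\lambda$ is also a simple and dominant eigenvalue of $\cL$, and $\ell_0$ extends to a left eigenvector $\ell$ of $\cL$. In particular, $\ell(\xi)>0$.
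\end{proof}

\subsection{The control problem.}

Fix a smooth function $\zeta:\R\to[0,1]$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put
$$\chi_1(s)=\zeta(s-4),\qquad\chi_2(s)=\zeta(4-s),\qquad\psi(s)=\zeta(2-s),\qquad
T_1=\int_0^T\chi_1^2\,ds\in[T-5,T-4].$$
With the functions \eqref{explicit} for $\alpha=1$, define
\begin{equation}\label{mu}
\gamma=P_{11}(T_1)+h_1(T_1)^2,\qquad\mu=\gamma^{1/3},\qquad
\Lambda=\diag(\mu^{-1/2},\mu^{-1},\mu^{-1/2},\mu^{-1}).
\end{equation}
Then $\log\mu\ge\frac23e^{T-5}-O(T)$.

For part (i) of Theorem \ref{triple}, the state is $(X^1,X^2,Y)\in(\R^4)^3$, and the control is $(u^1,u^2,v,w)\in\R\times\R\times\R^4\times\R$. For $i=1,2$, let
\begin{equation}\label{big}
\left\{\begin{aligned}
dX^i&=\big(\chi_1^2A_1X^i+\chi_1bu^i\big)ds+\big(\chi_1C_1X^i+\chi_2\lan q_i,(\mu\Lambda)^{-1}Y\ran e_1\big)dW,\\
dY&=\chi_2\sqrt\mu\,\Lambda v\,ds+\chi_2C_0Y\,dW.
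\end{aligned}\right.
\end{equation}
The terminal cost is the sum of the terminal costs of Example \ref{ex1} for $X^1$ and $X^2$. Take $Q=\bar Q=0$ and $\h R=I$. Let $R$ be the matrix of the quadratic form
\begin{equation}\label{R}
|u^1|^2+|u^2|^2+\lan R_0(v-\psi w\nu),v-\psi w\nu\ran+w^2,\qquad\nu=(0,1,0,-1)^\top.
\end{equation}
The $v$-block of $R$ is $R_0$, whereas the $v$-block of $R^{-1}$ is $R_0^{-1}+\psi^2\nu\nu^\top$. Only the first of these enters the equilibrium Riccati system. Both enter the games.

For part (ii), let $X^1,X^2$ be scalar, omit the controls $u^1,u^2$, and replace the first equation of \eqref{big} by
$$dX^i=\chi_1^2X^i\,ds+\chi_2\lan q_i,(\mu\Lambda)^{-1}Y\ran\,dW.$$
Use the terminal cost $\E_t[|X^1(T)|^2+|X^2(T)|^2]$, and put $\gamma=e^{2T_1}$ in \eqref{mu}. In this case (H5) holds and $\log\mu=\frac23T+O(1)$.

The matrices $\sqrt\mu\,\Lambda$ and $(\mu\Lambda)^{-1}$ have norm one. The $(v,w)$-blocks of $R$ and $R^{-1}$ are positive definite with trace at most $263$. Thus (H1)--(H4) hold with $L=300$, and the data have the other properties listed in Theorem \ref{triple}.

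\subsection{Proof of Theorem \ref{triple}.}

Both parts are proved together. Let $\D$ satisfy $\cE(\D)\le1$. The constants below do not depend on $T$ or $\D$.

\medskip
{\it Step 1. Reduction to the $Y$-block.} In both the game and the equilibrium, the matrices in \eqref{back} are block diagonal with respect to $(X^1,X^2,Y)$. Indeed, for $s\ge4$ the three subsystems are uncoupled, and the $Y$-blocks vanish. For $s\le4$ we have $A=0$, the control acts only on $Y$, and $C^\top SC$ has only a $Y$-block. The $X^i$-blocks then have zero derivative. Resets preserve the block structure.

For $s\ge4$, the $X^i$-blocks of the equilibrium solve a constant-coefficient system in the time $\int_s^T\chi_1^2dr$. In part (i) this is the system of Example \ref{ex1}. By the choice of $\gamma$, in both parts the $(1,1)$ entry of each $X^i$-block of $\G$ equals $\gamma=\mu^3$ for $s\le4$.

On $s\le4$, introduce the time
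$$\theta=\mu\int_s^4\chi_2^2\,dr.$$
From now on, $P,H,S$ denote the $Y$-blocks multiplied on both sides by $\Lambda$. Since $\Lambda^{-1}C_0\Lambda=\sqrt\mu\,C_0$, the game \eqref{back} becomes
\begin{equation}\label{fastgame}
\left\{\begin{aligned}
\dot P&=C_0^\top SC_0+\gamma_1q_1q_1^\top+\gamma_2q_2q_2^\top-P^2,\\
\dot H&=-HP-PH+P(R_0-I)P,\\
\dot S&=C_0^\top SC_0+\gamma_1q_1q_1^\top+\gamma_2q_2q_2^\top-S(R_0^{-1}+\psi^2\nu\nu^\top)S.
\end{aligned}\right.
\end{equation}
The initial values are zero, and $S=P+H$ at resets. Here $\gamma\gamma_i$ is the $(1,1)$ entry of the $X^i$-block of the original matrix $S$. The scalars $\gamma_i$ are piecewise constant, and we will need no estimate on them. The same change of variables turns the equilibrium system into \eqref{fast}.

For $s\le3$, the blocks of the two gains that map $Y$ to $v$ are
$$\sqrt\mu\,P\Lambda^{-1}\qquad\hbox{and}\qquad\sqrt\mu\,(R_0^{-1}+\psi^2\nu\nu^\top)S\Lambda^{-1}.$$
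Since $\cE(\D)\le1$, the matrices $P,S$ of the game differ from their equilibrium counterparts by $O(1/\mu)$ there. Moreover, $\theta\ge\mu\int_0^1\zeta^2$ when $s\le3$. Put $S_*=P_*+H_*$. Lemma \ref{rest} now shows that, in the game,
\begin{equation}\label{near}
|P-P_*|+|S-S_*|\le\eta\qquad\hbox{for }s\le3,
\end{equation}
where $\eta=\eta(T)$ does not depend on $\D$ and tends to zero as $T\to\infty$.

\medskip
{\it Step 2. Resets are frequent in the time $\theta$.} The second column of $S_*$ is $(8,1,0,0)^\top$, and $(8,1)R_1^{-1}(8,1)^\top=65$. By \eqref{fastgame} and \eqref{near}, between resets and for $s\le3$,
$$\frac d{d\theta}(S-P)_{22}=1-65-\psi^2+O(\eta)\le-1,\qquad(S-P)_{22}=O(\eta).$$
Thus every $\theta$-interval in this range that contains no reset has length $O(\eta)$. In particular, there is a reset with $2<s<3$. At each reset with $s\le3$, we have $H=S-P=H_*+O(\eta)$. Until the next reset, $H$ solves a linear equation with bounded coefficients. Consequently,
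\begin{equation}\label{nearH}
H=H_*+O(\eta)\qquad\hbox{for }s\le2.
\end{equation}

{\it Step 3. The off-diagonal blocks.} Put $y=(P^\circ,H^\circ)$ and $Z=(S-P-H)^\circ$. For $s\ge2$ we have $\psi=0$, so \eqref{fastgame} preserves the splitting $\R^2\times\R^2$. Hence $y=0$ and $Z=0$ there. Let $\theta_0$ correspond to $s=2$. Then $s=1$ and $s=0$ correspond to $\theta_0+\mu$ and $\theta_0+2\mu$.

The function $y$ is continuous, and \eqref{fastgame} gives exactly
\begin{align*}
\dot P^\circ&=-P^{(1)}P^\circ-P^\circ P^{(2)}+(P^\circ_{22}+H^\circ_{22}+Z_{22})e_1e_1^\top,\\
\dot H^\circ&=-P^{(1)}H^\circ-H^\circ P^{(2)}+\big(2P^{(1)}E-H^{(1)}\big)P^\circ-P^\circ H^{(2)}.
\end{align*}
By \eqref{near} and \eqref{nearH}, for $\theta\ge\theta_0$,
\begin{equation}\label{y}
\dot y=\cL y+\tfrac12Z_{22}\,\xi+O(\eta)|y|.
\end{equation}
The matrix $Z$ vanishes at resets. Since $R_0$ is block diagonal, between resets we have
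\begin{equation}\label{Z}
\dot Z=-\psi^2(S\nu\nu^\top S)^\circ+O(|y|+|Z|).
\end{equation}
The second and fourth entries of $S_*\nu$ are $1$ and $-2$. So the $(2,2)$ entry of the first term on the right of \eqref{Z} is $\psi^2(2+O(\eta))$.

For $\theta\ge\theta_0$, let $\theta_*$ be the later of $\theta_0$ and the latest reset, and put
$$\omega(\theta)=\int_{\theta_*}^\theta\psi^2.$$
By Step 2, $\theta-\theta_*=O(\eta)$. Let $\bar y$ and $\bar Z$ be the suprema of $|y|$ and $|Z|$ on $[\theta_*,\theta]$. Equations \eqref{y} and \eqref{Z} imply
$$\bar Z\le K\omega(\theta)+K\eta(\bar y+\bar Z),\qquad\bar y\le|y(\theta)|+K\eta(\bar y+\bar Z).$$
For large $T$, it follows that $\bar y+\bar Z=O(|y(\theta)|+\omega(\theta))$. Integrating \eqref{Z}, we get $Z_{22}=2\omega+O(\eta)(|y|+\omega)$. Therefore
$$\dot y=\cL y+\omega\xi+O(\eta)(|y|+\omega),\qquad y(\theta_0)=0.$$

{\it Step 4. Conclusion.} On $[\theta_0+\mu,\theta_0+\mu+1]$ we have $\psi=1$. The resets cut this interval into at most $N$ pieces, so by \eqref{saw} the integral of $\omega$ over it is at least $1/(2N)$. For large $T$, Lemmas \ref{cone} and \ref{perron} give
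$$|y(\theta_0+2\mu)|\ge\frac c{2N}\,e^{\lambda(\mu-1)/2}.$$
The left side is $O(\eta)$ by \eqref{near} and \eqref{nearH}. Thus $N\ge e^{\lambda\mu/4}$ for large $T$, and
$$\log\log N\ge\log\mu-O(1).$$
In part (i), the right side is at least $\frac23e^{T-5}-O(T)$, which exceeds $e^{T-6}$ for large $T$. In part (ii), it is at least $\frac23T-O(1)$, which exceeds $T/2$ for large $T$. This proves Theorem \ref{triple}, and with it Theorem \ref{main}. \qed

\end{document}
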